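\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Convergence of EVE\\ Without the Birkhoff--Hopf Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward-free exploration can be posed as the search for a policy whose steady-state distribution has the largest entropy. The EVE algorithm of Adamczyk, Kamoski and Kulkarni approaches this problem through a nonlinear fixed-point iteration. Its convergence theorem was derived from the Birkhoff--Hopf theorem, after replacing the transition matrix by its first positive power, the $m$-step matrix. In this work, we prove that result, with the same hypotheses and the stated rate, in three short paragraphs. The Birkhoff--Hopf theorem is replaced by one use of the arithmetic--geometric mean inequality. We also show that the passage to $m$ steps is essential: for the one-step update, both strict contraction and the stated rate fail in an environment with four states. A second use of the same inequality proves that the one-step update still converges linearly to a unique fixed ray, at a rate independent of the initialization.
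\end{abstract}

\section{Introduction}
An agent placed in a new environment without rewards needs some other principle to guide it. One choice is to maximize the entropy of its visitation distribution \citep{hazan}. \citet{eve} reduce a regularized, average-reward form of this problem to a fixed-point equation for one positive vector, and solve it by an iteration called EVE. Their main theorem asserts that the update contracts Hilbert's projective metric and converges linearly to a unique fixed point, with effective rate $\kappa(P^m)^{1/m}$. Here $P$ is the state-action transition matrix, $m$ is its index of primitivity, and $\kappa$ is the projective diameter. Their proof imports the contraction from the theorem of \citet{birkhoff} and \citet{hopf}, which raises a question: \textit{How little is needed to see that EVE converges?}

In this work, we show that the weighted arithmetic--geometric mean inequality (AM--GM) is enough. The update is a geometric mean of two factors, each obtained by applying a matrix to a vector. For a positive matrix, the definition of $\kappa$ bounds each output ratio from below by an arithmetic mean, and AM--GM turns this bound into a contraction.

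The statement needs some care. The original proof specifies that it treats ``$m$-step returns'', in which $P$ is replaced by $P^m$ inside the update. We prove the theorem in full for that operator. Read literally, however, the statement concerns the update built from $P$ itself. In that reading it is false, so we give a counterexample and prove a corrected version.

The next section fixes notation. We then state the results for both updates, solve the counterexample exactly, and discuss earlier work. The proofs are in Appendix~\ref{app:proofs}. Beyond elementary analysis, they use only Banach's fixed-point theorem.

\section{Background}
Consider finite state and action spaces, dynamics $p(s'|s,a)$, and a prior policy $\pi_0$. Number the state-action pairs $1,\dots,n$. For $i=(s,a)$ and $j=(s',a')$, let $P_{ij}=p(s'|s,a)\pi_0(a'|s')$. This row-stochastic matrix is the transpose of $P^{\pi_0}$ in \citet{eve}. As in their theorem, the chain is primitive with index $m$, so that
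\[
M\doteq P^m>0 .
\]
We need no other assumption on the dynamics. Products, quotients, powers, logarithms and inequalities of vectors are taken entrywise.

Fix an inverse temperature $\beta\ge1$, and put $\alpha=1/\beta$ and $\eta=1/(1+\beta)$. For $B\in\{P,M\}$, the EVE update of a vector $u>0$ is
\begin{equation}\label{eq:update}
\T_B u=\left(\frac{(Bu)^{\alpha}}{B^\top f(u)}\right)^{\frac1{1+\alpha}}
=(Bu)^{\eta}\,\bigl(B^\top f(u)\bigr)^{-(1-\eta)},
\qquad f(u)=u^{-\alpha}(Bu)^{-(1-\alpha)} .
\end{equation}
We call $\T_P$ the one-step update and $\T_M$ the $m$-step update. Both preserve positivity, since $B$ has no zero row or column. The two exponents in $f$ are non-positive and sum to $-1$. Hence $\T_B(cu)=c\,\T_Bu$ for $c>0$, and
\begin{equation}\label{eq:sandwich}
w\le u\le e^{d}w\quad\Longrightarrow\quad e^{-d}f(w)\le f(u)\le f(w).
\end{equation}

The projective distance between positive vectors is the span (maximum minus minimum) of their log-ratio:
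\[
d_H(u,w)=\max_i\log\frac{u_i}{w_i}-\min_i\log\frac{u_i}{w_i}.
\]
The logarithm thus identifies the set of positive rays with $\mathbb{R}^n/\mathbb{R}\one$, normed by the span, which is a complete space. If $d=d_H(u,w)$, we can rescale $u$ so that $w\le u\le e^dw$, with each bound attained in some entry.

Finally, the projective diameter of $M$ is
\[
\kappa=\kappa(M)=\max_{i,j,k,l}\log\frac{M_{ik}M_{jl}}{M_{jk}M_{il}},
\]
which is unchanged by transposition. Let $L$ be $M$ or $M^\top$. Multiplying $L_{ik}L_{jl}\le e^\kappa L_{jk}L_{il}$ by $a_kb_l$ and summing gives
\begin{equation}\label{eq:diam}
(La)_i\,(Lb)_j\le e^{\kappa}\,(La)_j\,(Lb)_i\qquad\text{for all vectors }a,b\ge0 .
\end{equation}
Coordinate vectors show that the constant is optimal, so this agrees with the usual definition $\kappa=\sup_{a,b>0}d_H(Ma,Mb)$.

\section{Results}
We begin with the operator analyzed by \citet{eve}, and then turn to the operator used in their algorithm.

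\subsection{The $m$-Step Update}

\begin{theorem}[Convergence of $m$-step EVE]\label{thm:m}
Let $\beta\ge1$ and $\rho=1-e^{-\kappa}$, so that $\rho<1$ and $\rho\le\kappa$. Then
\[
d_H(\T_Mu,\T_Mw)\le\rho\,d_H(u,w)\qquad\text{for all }u,w>0 .
\]
The map $\T_M$ has a positive fixed point $u^*$, unique up to scale, and
\[
d_H(\T_M^ku,u^*)\le\rho^k\,d_H(u,u^*)\qquad\text{for all }u>0,\ k\ge0.
\]
Since each update spans $m$ transitions, the effective rate is at most $\rho^{1/m}\le\kappa(P^m)^{1/m}$.
\end{theorem}

The proof is given in Appendix~\ref{app:m}. Its idea is to apply Equation~\eqref{eq:diam} to the \emph{difference} of the two vectors being compared. If one output ratio exceeds $1$ by some amount, then every other exceeds $1$ by at least $e^{-\kappa}$ times that amount. By AM--GM, the same comparison holds for the logarithms of the ratios.

The original proof passes through a finer constant than the one in its statement. Theorem~\ref{thm:m} does not need it, but we derive it in Appendix~\ref{app:sharp} so that nothing is lost. This also covers the reading in which $\kappa$ denotes Birkhoff's coefficient $\tau$.

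\begin{proposition}\label{prop:sharp}
Let $\tau=\tanh(\kappa/4)$. Theorem~\ref{thm:m} also holds with $\rho=\dfrac{2\tau+(\beta-1)\tau^2}{1+\beta}\le\tau$.
\end{proposition}

\subsection{The One-Step Update}
Because the update is nonlinear, $\T_M$ generally differs from $\T_P^m$, and bounds for one do not transfer to the other. To state a result for $\T_P$, associate with each $w>0$ the row-stochastic matrix
\[
Q(w)_{ij}=\frac{P_{ij}w_j}{(Pw)_i},
\]
which has the same zero pattern as $P$.

\begin{theorem}[Convergence of one-step EVE]\label{thm:one}
Let $\beta\ge1$. The map $\T_P$ is non-expansive for $d_H$, and $\T_P^m$ has Lipschitz constant less than $1$ on each $d_H$-bounded set. There is a positive fixed point $u^*$ of $\T_P$, unique up to scale, and for all $u>0$ and $t\ge0$,
\[
d_H(\T_P^tu,u^*)\le(1-\delta)^{\lfloor t/m\rfloor}\,d_H(u,u^*),
\qquad
\delta=\frac{\min_{i,j}\bigl(Q(u^*)^m\bigr)_{ij}}{(1+\beta)^m}>0 .
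\]
\end{theorem}

The proof is given in Appendix~\ref{app:one}. For deterministic dynamics, $Q(u^*)$ is the state-action chain of the policy $\pi^*\propto\pi_0u^*$. The bound is therefore governed by the mixing of the policy that EVE returns.

\section{An Exactly Solvable Environment}\label{sec:example}
We now show that the conclusions of Theorem~\ref{thm:m} can fail for $\T_P$. Let a state be a pair of bits $(b_1,b_2)$, let an action be a bit $b_3$, and let the next state be $(b_2,b_3)$. These dynamics are deterministic, irreducible and aperiodic. Under the uniform prior,
\[
(Pu)(b)=\tfrac12\sum_{x\in\{0,1\}}u(b_2,b_3,x),
\qquad
(P^\top u)(b)=\tfrac12\sum_{x\in\{0,1\}}u(x,b_1,b_2).
\]
The matrix $P^2$ has zeros, while every entry of $P^3$ is $1/8$. Thus $m=3$ and $\kappa=\tau=0$, and the claimed rate is zero. Also $\T_P\one=\one$.

Let $u_c(b)=\exp(c_1b_1+c_2b_2+c_3b_3)$, so that $d_H(u_c,\one)=|c_1|+|c_2|+|c_3|$. We have $Pu_c\propto u_{(0,c_1,c_2)}$ and $P^\top u_c\propto u_{(c_2,c_3,0)}$. Equation~\eqref{eq:update} then gives $\T_Pu_c\propto u_{c'}$, where
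\[
c'=\frac{(0,c_1,c_2)+(c_2,c_3,0)+(\beta-1)(c_1,c_2,0)}{1+\beta}.
\]
Start from $u=u_{(0,1,0)}$. Then $c'=(1,\beta-1,1)/(1+\beta)$, so
\[
d_H(\T_Pu,\T_P\one)=1=d_H(u,\one),
\]
and $\T_P$ is not a strict contraction. Moreover, $c\ge0$ implies $c'\ge0$ and $c_1'+c_2'\ge\frac{\beta}{1+\beta}(c_1+c_2)$. Therefore
\[
d_H(\T_P^tu,\one)\ge\Bigl(\frac{\beta}{1+\beta}\Bigr)^{t}\ge2^{-t}\qquad\text{for all }t\ge0,\ \beta\ge1 .
\]
The rate is not zero. It tends to $1$ as $\beta\to\infty$, so any valid rate below $1$ for the one-step update must depend on $\beta$.

\section{Related Work}
The closest work is \citet{eve}, to whom the update and its convergence statement are due. They check monotonicity by differentiation, quote the Birkhoff--Hopf theorem, and carry its coefficient through five successive Lipschitz estimates before applying Banach's theorem. We keep their metric, their separation of numerator and denominator, and the last step. Equation~\eqref{eq:sandwich} reduces the five estimates to one, and AM--GM replaces the quoted theorem.

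At $\beta=1$, the EVE update coincides with the ideal HOTS iteration of \citet{tomlin}, which solves the matrix balancing problem studied since \citet{osborne}. For that case, \citet{fercoq} deduces contraction for positive matrices from Birkhoff's theorem (Proposition~3.8 there), and an asymptotic linear rate for primitive matrices from nonlinear Perron--Frobenius theory (Theorem~3.6). The potential in Appendix~\ref{app:one} extends the matrix balancing objective to $\beta>1$. The general theory of monotone homogeneous maps \citep{gg,agn} would also give a fixed ray and an asymptotic rate for $\T_P$. Our argument avoids this theory and gives a bound valid from the first iteration.

For linear maps, the constant $1-e^{-\kappa}$ is a known weak form of Birkhoff's bound \citep{viana}, and we claim no novelty for it. Our point is that it follows from one difference and one use of AM--GM, and that it already gives the stated rate for EVE. The optional computation in Appendix~\ref{app:sharp} is Birkhoff's classical argument, in the integral form found in \citet{liverani}; see \citet{cohen} for a refinement. The final positivity step in Appendix~\ref{app:one} is Doeblin's argument for Markov chains.

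\section{Discussion}
Both convergence results come from the product form in Equation~\eqref{eq:update}. For the $m$-step update, each of the two factors contracts. For the one-step update, it is enough that the backward factor preserves order, because the forward factor spreads any discrepancy to every state-action pair within $m$ iterations. In each case, AM--GM converts a linear estimate into the logarithmic one that the projective metric requires.

\subsection{Limitations and Future Work}
The rate $\kappa(P^m)^{1/m}$ is proved only for the $m$-step update, and Section~\ref{sec:example} shows that this restriction is unavoidable. The rate in Theorem~\ref{thm:one} depends on $u^*$ and ignores the mixing supplied by the backward factor, so it may be far from sharp. As in the original theorem, $\pi_0$ and $\beta$ are fixed throughout. We make no claim about the outer loop that updates them.

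\appendix
\section{Proofs}\label{app:proofs}

\subsection{Convergence of $m$-Step EVE}\label{app:m}
\begin{proof}[Proof of Theorem~\ref{thm:m}]
Write $\varepsilon=e^{-\kappa}=1-\rho\in(0,1]$.

\paragraph{Linear step}
Let $L$ be $M$ or $M^\top$. Given $x,y>0$ with $d=d_H(x,y)$, rescale so that $y\le x\le e^dy$. Then $h=Lx/Ly$ has entries in $[1,e^d]$. Equation~\eqref{eq:diam} with $a=x-y$ and $b=y$ reads $h_j-1\ge\varepsilon(h_i-1)$. By AM--GM,
\[
h_j\ \ge\ \varepsilon h_i+(1-\varepsilon)\ \ge\ h_i^{\varepsilon}.
\]
Thus $h_i/h_j\le h_i^{\rho}\le e^{\rho d}$ for all $i,j$. That is, $d_H(Lx,Ly)\le\rho\,d_H(x,y)$.

\paragraph{Contraction}
Equation~\eqref{eq:sandwich} gives $d_H(f(u),f(w))\le d_H(u,w)$. Take logarithms in Equation~\eqref{eq:update}, and use the triangle inequality for the span followed by the linear step:
\begin{equation}\label{eq:split}
d_H(\T_Mu,\T_Mw)\le\eta\,d_H(Mu,Mw)+(1-\eta)\,d_H\bigl(M^\top f(u),M^\top f(w)\bigr)\le\rho\,d_H(u,w).
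\end{equation}

\paragraph{Fixed point}
Banach's theorem gives a unique fixed ray, say $\T_Mu^*=cu^*$, and the stated convergence bound. With $f=f(u^*)$, Equation~\eqref{eq:update} becomes $c^{1+\alpha}\,u^*\,(M^\top f)=(Mu^*)\,f$. Summing the entries gives $c^{1+\alpha}\langle Mu^*,f\rangle=\langle Mu^*,f\rangle$, so $c=1$.
\end{proof}

\subsection{The Finer Constant}\label{app:sharp}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Keep the notation of the linear step, with $d>0$. The vectors $x-y$ and $e^dy-x$ are non-negative and nonzero. By Equation~\eqref{eq:diam}, the vector
\[
g=\log\frac{L(x-y)}{L(e^dy-x)}=\log\frac{h-1}{e^d-h}
\]
has span at most $\kappa$. Solving for $h$, with $\sigma(s)=e^s/(1+e^s)$, gives
\[
\log h_i=\log\frac{1+e^{g_i+d}}{1+e^{g_i}}=\int_0^d\sigma(g_i+t)\,dt .
\]
The function $\sigma$ is increasing, and for every real $s$,
\[
\sigma(s+\kappa/2)-\sigma(s-\kappa/2)=\frac{\sinh(\kappa/2)}{\cosh s+\cosh(\kappa/2)}\le\tanh(\kappa/4)=\tau .
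\]
Hence $\log h_i-\log h_j\le\tau d$, and the linear step holds with constant $\tau$. The definition of $f$ now gives $d_H(f(u),f(w))\le(\alpha+(1-\alpha)\tau)\,d_H(u,w)$. The first inequality in Equation~\eqref{eq:split} therefore yields the contraction constant
\[
\eta\tau+(1-\eta)\,\tau\,\bigl(\alpha+(1-\alpha)\tau\bigr)=\frac{2\tau+(\beta-1)\tau^2}{1+\beta}.
\]
The fixed-point step is unchanged.
\end{proof}

\subsection{Convergence of One-Step EVE}\label{app:one}
\begin{proof}[Proof of Theorem~\ref{thm:one}]
Write $\T=\T_P$.

\paragraph{Fixed point}
Consider the scale-invariant potential
\[
\Phi(u)=\sum_i\Bigl(\frac{(Pu)_i}{u_i}\Bigr)^{\alpha},\qquad\Phi(\one)=n .
\]
If $\Phi(u)\le n$, then $Pu\le n^\beta u$. Hence $Mu\le n^{\beta m}u$, and $u_j/u_i\le n^{\beta m}/M_{ij}$ for all $i,j$. The nonempty set $\{u>0:u_1=1,\ \Phi(u)\le n\}$ is therefore compact, so $\Phi$ attains its minimum over the open orthant at some $u^*$. Its gradient is
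\[
\nabla\Phi(u)=\alpha\Bigl(P^\top f(u)-\frac{(Pu)^\alpha}{u^{1+\alpha}}\Bigr).
\]
By Equation~\eqref{eq:update}, the condition $\nabla\Phi(u^*)=0$ says exactly that $\T u^*=u^*$.

\paragraph{Contraction}
Given $u,w>0$ with $d=d_H(u,w)$, rescale so that $w\le u\le e^dw$. Put $w_t=\T^tw$ and $z_t=\log(\T^tu/w_t)$. By Equation~\eqref{eq:update},
\[
z_1=\eta\log\frac{Pu}{Pw}+(1-\eta)\log\frac{P^\top f(w)}{P^\top f(u)} .
\]
Both logarithms have entries in $[0,d]$, the second by Equation~\eqref{eq:sandwich}. So $0\le z_1\le d$, and $\T$ is non-expansive. By AM--GM, $Pu/Pw=Q(w)e^{z_0}\ge e^{Q(w)z_0}$. Dropping the second logarithm gives $z_1\ge\eta\,Q(w)z_0$. The same argument applies at every step, so
\[
0\le\eta\,Q(w_t)z_t\le z_{t+1}\le d\qquad\text{for all }t\ge0 .
\]
In particular, $z_m\ge\eta^mQ(w_{m-1})\cdots Q(w_0)\,z_0$. The matrix multiplying $z_0$ has the zero pattern of $P^m$, so its least entry $\delta(w)$ is positive. Since $z_0\ge0$ has an entry equal to $d$, we obtain $\delta(w)\,d\le z_m\le d$. Thus
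\begin{equation}\label{eq:block}
d_H(\T^mu,\T^mw)\le\bigl(1-\delta(w)\bigr)\,d_H(u,w).
\end{equation}
The function $\delta(\cdot)$ is continuous and scale-invariant, and bounded sets of rays have compact closure. It is therefore bounded away from zero on each $d_H$-bounded set.

\paragraph{Convergence}
Take $w=u^*$. Then $w_t=u^*$ for all $t$, and $\delta(u^*)=\delta$. Iterating Equation~\eqref{eq:block}, and using non-expansiveness for the remaining steps, gives the stated bound. Applied to any other fixed point $u$, the bound forces $d_H(u,u^*)=0$.
\end{proof}

\end{document}
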